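# Strong Convergence for Relaxed Monotone Mixed Equilibrium and Fixed Point Problems, with a Sharp Criterion for Powers of Seminorms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a mixed equilibrium problem with a relaxed $\eta$-$\alpha$-monotone mapping that is also a fixed point of a closed quasi-$\phi$-nonexpansive mapping, assuming that one exists. The space is reflexive, strictly convex, Kadec–Klee and Fréchet smooth, and $\eta$ satisfies the usual skewness and convexity conditions. The convergence theorem of Chen, Song and Wang has a sign condition on $\alpha$ that excludes nonmonotone problems. We remove it. A backtracking projection algorithm converges strongly whenever $\alpha$ is weakly lower semicontinuous and homogeneous of degree $p>1$; in separable spaces, $\alpha(tz)=o(t)$ can replace homogeneity. For variational inequalities on a bounded set $K$ with $\alpha=-\|L\cdot\|^p$, $L$ bounded and linear, we prove that a deterministic method using operator values and resolvents can solve all such problems if and only if $p>2$ or $L(K)$ is relatively compact.

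## 1. Introduction

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $K\subset E$ is nonempty, closed and convex. Take $\Theta:K\times K\to\mathbb R$, $A:K\to E^*$, $\eta:K\times K\to E$ and $f:K\to\mathbb R\cup\{+\infty\}$. The *mixed equilibrium problem* asks for $z\in K$ with $f(z)<\infty$ and
$$\Theta(z,y)+\langle Az,\eta(y,z)\rangle+f(y)-f(z)\ge0,\quad\forall y\in K.\tag{1}$$
We write $\mathrm{EP}$ for its solution set. The customary conditions on $\Theta$ are, for all $w,y,z\in K$:

- (A1) $\Theta(z,z)=0$;
- (A2) $\Theta(y,z)+\Theta(z,y)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)z,y)\le\Theta(z,y)$;
- (A4) $\Theta(z,\cdot)$ is convex and lower semicontinuous.

Takahashi and Zembayashi [1] approximated points that solve a monotone equilibrium problem and are fixed by a relatively nonexpansive mapping. Qin et al. [2] reached closed quasi-$\phi$-nonexpansive mappings through the shrinking projections of [3]. Other work weakened the geometry of $E$ [4, 5] and treated countably many monotone problems at once; see [6] for a recent example.

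Fang and Huang [7] replaced monotonicity by
$$\langle Ay-Az,\eta(y,z)\rangle\ge\alpha(y-z),\quad\forall y,z\in K,\tag{2}$$
where $\alpha:E\to\mathbb R$ is positively homogeneous of degree $p>1$ and may be negative. They called such mappings *relaxed $\eta$-$\alpha$-monotone* and proved existence theorems. Existence results without homogeneity appear in [8], and related algorithms in [9, 10].

Chen, Song and Wang [11] studied the following scheme, whose notation is recalled in Section 2:
$$\begin{aligned}&x_1=x\in K,\quad D_0=K,\quad y_n=J^{-1}(\lambda_nJx_n+(1-\lambda_n)JSx_n),\\&u_n\in K,\quad\Theta(u_n,y)+\langle Au_n,\eta(y,u_n)\rangle+f(y)-f(u_n)\\&\hspace{7em}+r_n^{-1}\langle Ju_n-Jy_n,y-u_n\rangle\ge0,\quad\forall y\in K,\\&D_n=\{z\in D_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\quad x_{n+1}=\Pi_{D_n}x.\end{aligned}\tag{3}$$
Their Theorem 14 gives $x_n\to\Pi_Fx$, where $F=F(S)\cap\mathrm{EP}\neq\emptyset$. It takes $E$ uniformly convex and uniformly smooth and $K$ bounded, and it requires:

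- (i) $\eta(y,z)+\eta(z,y)=0$;
- (ii) each function $\langle Aw,\eta(\cdot,z)\rangle$ is convex and lower semicontinuous;
- (iii) $\alpha$ is weakly lower semicontinuous;
- (iv) $\alpha(y-z)+\alpha(z-y)\ge0$ for $y,z\in K$;
- (v) each function $z\mapsto\langle Az,\eta(y,z)\rangle$ is concave;
- (vi) each function $\langle Aw,\eta(y,\cdot)\rangle$ is upper semicontinuous along segments.

By (i), the left side of (2) is symmetric in $y$ and $z$. Under (iv) it is therefore nonnegative, and the relaxation disappears. Once $\alpha$ may be negative, (3) can fail.

*Example 1.* Let $E=\mathbb R$, $K=[-1,1]$, $\Theta=f=0$, $\eta(y,z)=y-z$, $Az=-z$ and $\alpha(z)=-z^2$. Let $S$ be the projection onto $[-1/2,1/2]$. Then (i)–(iii) hold, $\mathrm{EP}=\{-1,0,1\}$ and $F=\{0\}$. With $x=r_1=1/4$, scheme (3) gives $u_1=1/3$ and $D_1=[7/24,1]$. The only common solution is lost at the first step.

Projection methods for nonmonotone problems, such as [12], assume a solution of the dual (Minty) problem. Example 1 has none.

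In this paper we keep (i) and (ii), allow $K$ to be unbounded, and do not assume that $\alpha$ is homogeneous. Under the standing assumptions of Sections 2 and 3, and for $F\ne\emptyset$, we prove three results.

1. Conditions (iv)–(vi) are unnecessary. A new algorithm converges strongly to a point of $F$ if $\alpha$ is weakly sequentially lower semicontinuous and its negative part is $o(\|z\|)$ at the origin. In separable spaces this estimate is needed only along each ray (Theorem 9).
2. Scheme (3) itself converges to $\Pi_Fx$ without (iii)–(vi) if $\alpha\ge-c\|\cdot\|^p$ with $p>2$ (Theorem 13).
3. For bounded $K$ and $\alpha=-\|L\cdot\|^p$, with $L$ bounded and linear and $p>1$, these two theorems cover every solvable case. Otherwise each deterministic method using values and resolvents of $A$ fails on some problem. So does each measurable randomized rule, even if it knows $A$ completely (Theorem 15).

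The limit in Theorem 9 is nearest to $x$ up to a prescribed tolerance, and Proposition 16 shows that the tolerance cannot be zero. The new algorithm uses $\alpha$ explicitly, and we make no claim about its efficiency.

## 2. Preliminaries

From now on, $E$ is reflexive and strictly convex, its norm is Fréchet differentiable away from $0$, and it has the *Kadec–Klee property*: $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. This is the class used in [4, 5]. It contains every space that is uniformly convex and uniformly smooth. By the Eberlein–Šmulian theorem, bounded weakly sequentially closed subsets of $E$ are weakly compact.

The duality mapping $J:E\to E^*$, the gradient of $\|\cdot\|^2/2$, is a norm-continuous, strictly monotone bijection. Put
$$\phi(z,y)=\|z\|^2-2\langle Jy,z\rangle+\|y\|^2\ge(\|z\|-\|y\|)^2.\tag{4}$$
Direct expansion gives
$$\phi(w,y)=\phi(w,u)+\phi(u,y)+2\langle Jy-Ju,u-w\rangle.\tag{5}$$

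A mapping $S:K\to E$ with nonempty fixed point set $F(S)$ is *quasi-$\phi$-nonexpansive* if $\phi(w,Sz)\le\phi(w,z)$ for $w\in F(S)$ and $z\in K$. It is *closed* if its graph is norm closed. The mapping $A$ is *$\eta$-hemicontinuous* if $t\mapsto\langle A(z+t(y-z)),\eta(z,y)\rangle$ is continuous at $0^+$ for all $y,z\in K$.

**Lemma 2** (see [13]). *Let $D\subset E$ be nonempty, closed and convex. Then $\phi(\cdot,x)$ has a unique minimizer $z=\Pi_Dx$ on $D$. It is characterized by $\langle Jx-Jz,z-y\rangle\ge0$ for all $y\in D$, and $\phi(y,z)\le\phi(y,x)$ for all $y\in D$.*

In particular, $\Pi_D$ is closed and quasi-$\phi$-nonexpansive, with fixed point set $D$. The next facts are standard (compare [4]). Part (b) applies to $\phi(\cdot,x)$, which has the stated form up to a constant.

**Lemma 3.** *(a) If $z_n\to z$ and $\phi(z_n,y_n)\to0$, then $y_n\to z$.*

*(b) Let $g(u)=\|u-z\|^2+\langle z^*,u\rangle$. Let $\{D_m\}$ be a decreasing sequence of closed convex sets, and let $u^*$ minimize $g$ on $\bigcap_mD_m$. If each $D_m$ contains all but finitely many $u_n$ and $\limsup g(u_n)\le g(u^*)$, then $u_n\to u^*$.*

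*Proof.* (a) By (4), $\|y_n\|\to\|z\|$ and $\langle Jy_n,z\rangle\to\|z\|^2$. We may assume $z\ne0$. Šmulian's criterion for Fréchet differentiability gives $Jy_n\to Jz$, so $\langle Jz,y_n\rangle\to\|z\|^2$. By strict convexity, $z$ is the only weak cluster point of $\{y_n\}$. Now apply the Kadec–Klee property.

(b) The sequence is bounded, and its weak cluster points minimize the strictly convex function $g$ on $\bigcap_mD_m$. Hence $u_n\rightharpoonup u^*$. It follows that $\|u_n-z\|\to\|u^*-z\|$, and the Kadec–Klee property applies. $\square$

**Lemma 4** (see [14]). *Let $C$ be a nonempty subset of a Hausdorff topological vector space. Let $G(y)$, $y\in C$, be closed sets, one of them compact. If $\operatorname{co}\{y_1,\dots,y_k\}\subset\bigcup_jG(y_j)$ for all $y_1,\dots,y_k\in C$, then $\bigcap_{y\in C}G(y)\neq\emptyset$.*

A *tree* is a set of finite sequences of positive integers that is closed under initial segments. Identifying trees with their indicator functions makes the set of trees a compact metrizable space.

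**Lemma 5** (see [15, Section 27.A]). *The set of trees having an infinite branch is not Borel.*

## 3. Main Results

The following are **standing assumptions**. The bifunction $\Theta$ satisfies (A1)–(A4), and $f$ is proper, convex and lower semicontinuous. The mapping $A$ is $\eta$-hemicontinuous and satisfies (2) for some function $\alpha:E\to\mathbb R$. Conditions (i) and (ii) hold. The mapping $S:K\to E$ is closed and quasi-$\phi$-nonexpansive, and $F=F(S)\cap\mathrm{EP}$.

The next conditions are used only where stated:

- ($\alpha$1) $\alpha$ is weakly sequentially lower semicontinuous on $K-K$;
- ($\alpha$2) $\liminf_{t\downarrow0}\alpha(tz)/t\ge0$ for every $z\in E$;
- ($\alpha$3) $\liminf_{z\to0,\,z\neq0}\alpha(z)/\|z\|\ge0$.

Let $C=\{z\in K:f(z)<\infty\}$. For $y,z\in C$ put
$$B(y,z)=\Theta(y,z)+\langle Ay,\eta(z,y)\rangle+f(z)-f(y),\tag{6}$$
and set $B(y,z)=+\infty$ for $z\in E\setminus C$. Then $B(y,\cdot)$ is convex and lower semicontinuous on $E$, and $B(y,y)=0$. A point $z\in C$ belongs to $\mathrm{EP}$ exactly when $B(z,\cdot)\ge0$. By (A2), (i) and (2),
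$$B(y,z)+B(z,y)\le-\alpha(y-z),\quad\forall y,z\in C.\tag{7}$$

Lemma 6 and Lemma 7(a) follow the arguments of [7, 11]. The subdivision in Lemma 7(b) is the familiar device showing that paraconvexity of order above two is convexity [16].

**Lemma 6.** *Assume ($\alpha$2), and let $T:E\to E^*$ be continuous. If $u\in K$ and*
$$B(y,u)+\alpha(y-u)\le\langle Ty,y-u\rangle,\quad\forall y\in C,\tag{8}$$
*then $u\in C$ and*
$$B(u,y)+\langle Tu,y-u\rangle\ge0,\quad\forall y\in C.\tag{9}$$

*Proof.* Since $B(y,u)$ is finite, $u\in C$. Fix $y\in C$ and put $y_t=u+t(y-u)$ for $0<t<1$. Convexity, (A1) and (i) give
$$\Theta(y_t,u)\ge-\frac{t}{1-t}\Theta(y_t,y),\qquad f(u)-f(y_t)\ge-t(f(y)-f(u)),$$
$$\langle Ay_t,\eta(u,y_t)\rangle=-\langle Ay_t,\eta(y_t,u)\rangle\ge-t\langle Ay_t,\eta(y,u)\rangle.$$
By (A3) and $\eta$-hemicontinuity, $\liminf_{t\downarrow0}B(y_t,u)/t\ge-B(u,y)$. On the other hand, (8) at $y_t$ and ($\alpha$2) give $\limsup_{t\downarrow0}B(y_t,u)/t\le\langle Tu,y-u\rangle$. $\square$

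**Lemma 7.** *Problem (9) has a solution $u\in C$ in each of these cases:*

*(a) $K$ is bounded, ($\alpha$1) and ($\alpha$2) hold, and $T$ is continuous and monotone;*

*(b) $\alpha=-c\|\cdot\|^p$ with $c\ge0$ and $p>2$, and $T=r^{-1}J+z^*$ with $r>0$ and $z^*\in E^*$.*

*Moreover, for $\alpha$ as in (b), if $u_j\in C$ and $B(u_j,\cdot)\ge\langle v_j,\cdot-u_j\rangle$ for $j=1,2$, then $\langle v_1-v_2,u_1-u_2\rangle\ge0$.*

*Proof.* For $y\in C$ define
$$\Gamma(y)=\{z\in C:B(z,z+t(y-z))+t\langle Tz,y-z\rangle\ge0\ \ \forall t\in(0,1]\}.$$
Suppose a convex combination $z=\sum_j\mu_jy_j$ lies in no $\Gamma(y_j)$. The defining expression is convex in $t$ and vanishes at $0$, so one small $t$ makes it negative for every $j$. Averaging with weights $\mu_j$ gives $B(z,z)<0$, which is false. Thus, if the sets $\Gamma(y)$ are bounded, Lemma 4 gives a point $u\in K$ in all their weak closures.

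(a) By (7) and the monotonicity of $T$, the set $\Gamma(y)$ is contained in
$$\{z\in K:B(y,z)+\alpha(y-z)\le\langle Ty,y-z\rangle\}.$$
This set is weakly compact by ($\alpha$1). Hence $u$ satisfies (8), and Lemma 6 applies.

(b) Given $y,z\in C$ and an integer $N\ge1$, put $z_j=z+j(y-z)/N$. Sum (7) over consecutive points and use $B(z_j,z_{j-1})+B(z_j,z_{j+1})\ge0$. This yields
$$NB\Big(z,z+\frac{y-z}N\Big)+NB\Big(y,y+\frac{z-y}N\Big)\le cN^{2-p}\|y-z\|^p.\tag{10}$$
Taking $z=u_1$, $y=u_2$ and $N\to\infty$ proves the last assertion of the lemma.

For $z\in\Gamma(y)$, (10) gives
$$NB\Big(y,y+\frac{z-y}N\Big)\le\langle Tz,y-z\rangle+cN^{2-p}\|y-z\|^p.\tag{11}$$
Fix $y$, write $s=\|y-z\|$, and take $N=\lceil s^{3/2}\rceil$ for large $s$. Since $B(y,\cdot)$ has a continuous affine minorant, the left side is at least $-O(s^{3/2})$. The right side is at most $-s^2/r+O(s)+cs^{3-p/2}$. As $p>2$, the number $\rho(y)=\sup_{z\in\Gamma(y)}\|y-z\|$ is finite.

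So $u$ exists. Replace $Tz$ by $Ty$ in (11), using monotonicity, and pass to the weak closure:
$$NB\Big(y,y+\frac{u-y}N\Big)\le\langle Ty,y-u\rangle+cN^{2-p}\rho(y)^p,\quad\forall y\in C,\ N\ge1.\tag{12}$$
The case $N=1$ shows that $u\in C$. Let $y_t=u+t(y-u)$ with $0<t<1$. By convexity,
$$\frac{B(y_t,y)}{1-t}+\frac NtB\Big(y_t,y_t+\frac{u-y_t}N\Big)\ge0.$$
Apply (12) at $y_t$ and let $N\to\infty$ to get $B(y_t,y)\ge-(1-t)\langle Ty_t,y-u\rangle$. By (7),
$$B(y,y_t)\le(1-t)\langle Ty_t,y-u\rangle+c\|y-u\|^p.$$
Letting $t\downarrow0$ gives (8) for the constant mapping with value $Tu$. Lemma 6 now gives (9). $\square$

Since $F$ need not be convex, our algorithm keeps a list of convex sets and explores it depth first, as in branch and bound [17]. Selecting a point through the leftmost surviving branch is a standard idea in computability theory; see [18] for background. To obtain norm convergence we also bisect the values of $\phi(\cdot,x)$.

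**Algorithm 8.** Fix $x\in E$ and $\varepsilon>0$. For $i\ge1$ let $R_i=\{z\in K:\phi(z,x)\le i\varepsilon\}$. Choose bounded closed convex sets $K_i$ that meet $C$ and satisfy $R_{i+1}\subset K_i\subset K$. If $K$ is bounded, take $K_i=K$.

Let $\Delta=\{0\}$ if ($\alpha$3) holds; otherwise let $\Delta$ be a countable dense subset of $E$. Fix a sequence $(h_m,r_m)_{m\ge0}$ in $\Delta\times\{1,\frac12,\frac13,\dots\}$ that takes every value infinitely often.

A *cell* is a closed convex set labelled by an index, a depth and a height. The initial list consists of the *roots* $R_1,R_2,\dots$, where $R_i$ has index $i$, depth $0$ and height $i\varepsilon$. Step $n$ has four parts.

(S1) Delete the empty cells at the front of the list. *Select* the first nonempty cell $Q_n$, with index $i$, depth $m$ and height $t$. Put $x_n=\Pi_{Q_n}x$.

(S2) Take any $u_n\in K_i\cap C$ such that, with $v_n=r_m^{-1}J(x_n+h_m-u_n)$,
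$$B(u_n,y)\ge\langle v_n,y-u_n\rangle,\quad\forall y\in K_i.\tag{13}$$
Put
$$W_n=\{z\in Q_n:\phi(z,Sx_n)\le\phi(z,x_n),\ \langle v_n,z-u_n\rangle+\alpha(u_n-z)\le0\}.\tag{14}$$

(S3) Cover $W_n$ by finitely many closed convex sets $P_1,\dots,P_N\subset Q_n$, with $N=0$ if $W_n=\emptyset$, such that
$$\operatorname{dist}(x_n,P_b)\ge\tfrac12\operatorname{dist}(x_n,W_n),\quad b=1,\dots,N.\tag{15}$$

(S4) Put $P_b^-=\{z\in P_b:\phi(z,x)\le t-2^{-m-1}\varepsilon\}$. Replace $Q_n$, at the front of the list, by its *children* $P_1^-,\dots,P_N^-,P_1,\dots,P_N$, in this order. They have index $i$ and depth $m+1$. The first $N$ have height $t-2^{-m-1}\varepsilon$, and the others have height $t$.

On every cell, $\phi(\cdot,x)$ is at most the height. We can now state the main theorem.

**Theorem 9.** *Suppose that $F\ne\emptyset$ and that ($\alpha$1) and ($\alpha$2) hold. Suppose also that ($\alpha$3) holds or that $E$ is separable. Then Algorithm 8 is well defined. For all choices made in it, $\{x_n\}$ converges strongly to a point $x^*\in F$ with*
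$$\phi(x^*,x)\le\inf_{w\in F}\phi(w,x)+\varepsilon.$$

*Proof.* First, we show that every step can be carried out. Lemma 7(a), applied on $K_i$, provides $u_n$. By ($\alpha$1), $W_n$ is weakly compact. Suppose it is nonempty and let $d=\operatorname{dist}(x_n,W_n)$. If $d=0$, take $N=1$ and $P_1=Q_n$. If $d>0$, the weakly open half-spaces $\{z:\langle\ell,z-x_n\rangle>d/2\}$ with $\|\ell\|=1$ cover $W_n$. Take a finite subcover and intersect the closures of its members with $Q_n$. These sets satisfy (15).

For $w\in F\cap Q_n$, (13) and (7) give
$$\langle v_n,w-u_n\rangle\le B(u_n,w)+B(w,u_n)\le-\alpha(u_n-w).$$
Also $\phi(w,Sx_n)\le\phi(w,x_n)$, so $F\cap Q_n\subset W_n$. A cell containing $w$ thus leaves the list only when it is replaced by its children, one of which contains $w$. Consequently:

$(*)$ *A cell that at some time stands behind a cell meeting $F$ is never selected.*

Some root meets $F$. Therefore (S1) always finds a nonempty cell, and only finitely many roots are ever selected.

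Next, we identify the limit. Let $Q^0$ be the last root selected and $i$ its index. All cells selected afterwards descend from $Q^0$, because those ahead of it have left the list. Suppose all cells selected after $Q^m$ descend from $Q^m$. Then at least one of its finitely many children is selected. Let $Q^{m+1}$ be the last such child; it has the same property.

Let $Q^m$ have height $t_m$ and be selected at step $n_m$. The sets $Q^m$ are nonempty, weakly compact and decreasing, and $x_n\in Q^m$ for $n\ge n_m$. Put $x^*=\Pi_{\bigcap_mQ^m}x$. Since $\phi(x_{n_m},x)\le\phi(x^*,x)$, Lemma 3(b) gives $x_{n_m}\to x^*$.

As $x^*\in Q^{m+1}$, (15) gives $\operatorname{dist}(x_{n_m},W_{n_m})\le2\|x_{n_m}-x^*\|$. Choose $w_m\in W_{n_m}$ with $w_m\to x^*$. Then
$$\phi(w_m,Sx_{n_m})\le\phi(w_m,x_{n_m})\to0.$$
By Lemma 3(a), $Sx_{n_m}\to x^*$. Since $S$ is closed, $x^*\in F(S)$.

Next, we show that $x^*\in\mathrm{EP}$. In this part we write $u_m,v_m$ for $u_{n_m},v_{n_m}$, and we put $z_m=x_{n_m}+h_m$ and $d_m=\|z_m-u_m\|$. Fix $y\in K_i\cap C$. By (14), (13) and (7),
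$$\begin{aligned}\langle v_m,w_m-u_m\rangle&\le-\alpha(u_m-w_m),\\ \langle v_m,y-u_m\rangle&\le-\alpha(y-u_m)-B(y,u_m).\end{aligned}\tag{16}$$
Both right sides are bounded above, since $K_i$ and $K_i-K_i$ are weakly sequentially compact. The definition of $v_m$ gives
$$\langle v_m,q-u_m\rangle\ge r_m^{-1}d_m(d_m-\|q-z_m\|),\quad\forall q\in E.\tag{17}$$
We claim that
$$B(y,x^*)+\alpha(y-x^*)\le0.\tag{18}$$

*Case 1: ($\alpha$3) holds.* Here $z_m\to x^*$. Choose a subsequence $m=m(k)$ with $r_m=1/k$ and $\|w_m-z_m\|\le k^{-2}$. Along it,
$$kd_m(d_m-k^{-2})\le-\alpha(u_m-w_m).$$
Hence $d_m\to0$ and $u_m\to x^*$. Note that $\alpha(0)\ge0$ by ($\alpha$2). By ($\alpha$3), the right side is at most $\delta_k(d_m+k^{-2})$ for some $0\le\delta_k\to0$. Considering separately whether $d_m\ge2k^{-2}$, we obtain
$$\|v_m\|=kd_m\le\max\{3\delta_k,2/k\}\to0.$$
The second inequality in (16) and lower semicontinuity give (18).

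*Case 2: $\Delta$ is dense.* Fix $s\in(0,1)$. Put $y_s=x^*+s(y-x^*)$ and $q_m=(1-s)w_m+sy$, so that $q_m\to y_s$. For each $k$, some $h\in\Delta$ satisfies $\|y_s-x^*-h\|<k^{-2}$, and $(h_m,r_m)=(h,1/k)$ infinitely often. So there is a subsequence $m=m(k)$ with $r_m=1/k$ and $\|q_m-z_m\|\le k^{-2}$.

Combine the inequalities (16) with weights $1-s$ and $s$, and use (17):
$$kd_m(d_m-k^{-2})\le-(1-s)\alpha(u_m-w_m)-s\big[\alpha(y-u_m)+B(y,u_m)\big].$$
The right side is bounded above, so $d_m\to0$ and $u_m\to y_s$. The left side is at least $-k^{-3}/4$. By lower semicontinuity,
$$(1-s)\alpha(s(y-x^*))+s\big[\alpha(y-y_s)+B(y,y_s)\big]\le0.$$
Divide by $s$ and let $s\downarrow0$. Condition ($\alpha$2) and lower semicontinuity give (18).

Lemma 6, on $K_i$ and with $T=0$, now shows that $x^*\in C$ and $B(x^*,\cdot)\ge0$ on $K_i$. Let $y\in C$ be arbitrary. Since $x^*\in R_i$, the point $x^*+s(y-x^*)$ lies in $R_{i+1}\subset K_i$ for small $s>0$. Convexity gives $B(x^*,y)\ge0$. Thus $x^*\in F$.

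Finally, we prove convergence of the whole sequence. If $i>1$, then $R_{i-1}$ misses $F$ by $(*)$. Hence, for any value of $i$, $\phi(w,x)\ge t_0-\varepsilon$ for all $w\in F$. Together with $\phi(x^*,x)\le t_0$, this proves the stated estimate. It also starts an induction showing that
$$\phi(w,x)\ge t_m-2^{-m}\varepsilon,\quad\forall w\in F\cap Q^m.\tag{19}$$

Assume (19) for $m$, and let $w\in F\cap Q^{m+1}$. If $t_{m+1}=t_m-2^{-m-1}\varepsilon$, the right side of (19) is the same for $m+1$ as for $m$. If $t_{m+1}=t_m$, all the children $P_b^-$ of $Q^m$ stood ahead of $Q^{m+1}$, so by $(*)$ none contains $w$. But $w$ lies in some $P_b$, and therefore $\phi(w,x)>t_m-2^{-m-1}\varepsilon$. This proves (19).

Taking $w=x^*$, we get $\phi(x_n,x)\le t_m\le\phi(x^*,x)+2^{-m}\varepsilon$ for $n\ge n_m$. Lemma 3(b) gives $x_n\to x^*$. $\square$

For homogeneous $\alpha$, neither separability nor (iv)–(vi) is needed.

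**Corollary 10.** *If $F\ne\emptyset$ and $\alpha$ is positively homogeneous of degree $p>1$ and satisfies (iii), then the conclusion of Theorem 9 holds.*

*Proof.* We have $\alpha(0)=0$, so $\alpha>-1$ on a ball about $0$. By homogeneity, $\alpha\ge-c\|\cdot\|^p$ for some $c$. Hence ($\alpha$1)–($\alpha$3) hold. $\square$

With $\Theta=0$, the next corollary covers the variational-like inequality of [7].

**Corollary 11.** *Let $K$ be bounded, let $S$ be the identity, and let $\alpha$ and $E$ be as in Theorem 9. Then (1) has a solution, and Algorithm 8 converges strongly to one.*

*Proof.* Apply Lemma 7(a) with $T=0$, and then Theorem 9. $\square$

*Remark 12.* Theorem 9 does not require a power-type bound on $\alpha$. On $\ell_2$ let $\alpha(z)=-\sup_j\min\{jz_j^2,1/j\}$. This is a uniform limit of continuous functions of finitely many coordinates, so ($\alpha$1) holds. Since $\min\{jt^2z_j^2,1/j\}\le t|z_j|$ and $z_j\to0$, ($\alpha$2) holds too. However, $\alpha(e_j/j)=-\|e_j/j\|$. So $\alpha$ has no minorant $-\|L\cdot\|^p$ with $L$ bounded and linear and $p>1$.

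Above the exponent two, backtracking and weak lower semicontinuity are both unnecessary.

**Theorem 13.** *Let $F\ne\emptyset$. Suppose that (iv) holds, or that $\alpha\ge-c\|\cdot\|^p$ for some $c\ge0$ and $p>2$. Let $\lambda_n\in[0,1]$ with $\limsup\lambda_n<1$, and let $\inf r_n>0$. Then (3) is well defined and converges strongly to the unique minimizer $\Pi_Fx$ of $\phi(\cdot,x)$ on $F$.*

*Proof.* Under (iv), inequality (2) holds with $\alpha=0$. In both cases we may therefore take $\alpha=-c\|\cdot\|^p$ with $p>2$. Lemma 7(b) provides $u_n$.

Put $v_n=(Jy_n-Ju_n)/r_n$ and let $w\in F$. The last assertion of Lemma 7 gives $\langle v_n,u_n-w\rangle\ge0$. By (5) and convexity of the squared dual norm,
$$\phi(w,u_n)+\phi(u_n,y_n)\le\phi(w,y_n)\le\lambda_n\phi(w,x_n)+(1-\lambda_n)\phi(w,Sx_n)\le\phi(w,x_n).$$
Thus the closed convex sets $D_n$ contain $F$. By Lemma 3(b), $x_n\to x^*:=\Pi_{\bigcap_nD_n}x$.

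Since $\phi(x^*,u_n)\le\phi(x^*,x_n)\to0$, Lemma 3(a) gives $u_n\to x^*$. The displayed inequality then gives $\phi(u_n,y_n)\to0$, so $y_n\to x^*$ and $v_n\to0$. From
$$(1-\lambda_n)(JSx_n-Jx_n)=Jy_n-Jx_n\to0$$
we get $JSx_n\to Jx^*$, and hence $\phi(x^*,Sx_n)\to0$. Therefore $Sx_n\to x^*$ and $x^*\in F(S)$.

For $y\in C$, (7) gives $B(y,u_n)+\alpha(y-u_n)\le\langle v_n,u_n-y\rangle\to0$. So $x^*$ satisfies (8) with $T=0$, and $x^*\in\mathrm{EP}$. As $x^*\in F\subset\bigcap_nD_n$, it is the unique minimizer of $\phi(\cdot,x)$ on $F$. $\square$

We now show that, when $-\alpha$ is a power of a continuous seminorm, Theorems 9 and 13 cover every case that can be solved.

*Definition 14.* Fix a bounded $K$, a bounded linear operator $L$ from $E$ to a Banach space, and $p>1$. An *instance* is a pair $(A,S)$ with $F\ne\emptyset$ that satisfies the standing assumptions for $\Theta=f=0$, $\eta(y,z)=y-z$ and $\alpha=-\|L\cdot\|^p$.

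A *deterministic method* knows $K$, $L$, $p$ and $S$. At step $n$ it makes one request. It either names a point $u\in K$, or names $r>0$, $z\in E$ and $z^*\in E^*$ and receives some $u\in K$ with
$$\langle Au+r^{-1}J(u-z)+z^*,y-u\rangle\ge0,\quad\forall y\in K.\tag{20}$$
It is told $Au$ and then outputs $x_n$. Requests and outputs may be arbitrary functions of the answers received so far. The method *solves all instances* if, for each instance and each sequence of correct answers, $\{x_n\}$ converges strongly to a point of $F$.

A *measurable randomized rule* is a jointly measurable map $(A,\omega)\mapsto\Phi(A,\omega)\in E$. Here $\omega$ ranges over a probability space, and the mappings $A:K\to E^*$ carry the $\sigma$-algebra generated by the evaluations $A\mapsto\langle Az,y\rangle$.

The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [19], together with the classical coding of closed sets by trees [15].

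**Theorem 15.** *In the setting of Definition 14, a deterministic method solving all instances exists if and only if $p>2$ or $L(K)$ is relatively compact.*

*If neither condition holds, there is also an $S$ such that every measurable randomized rule misses $F$ almost surely on some instance $(A,S)$. In both negative statements, $A$ can be taken Lipschitz continuous.*

*Proof.* If $p>2$, use Theorem 13. If $L(K)$ is relatively compact, then $L$ is sequentially weak-to-norm continuous on $K-K$. So ($\alpha$1)–($\alpha$3) hold and Theorem 9 applies. Both algorithms access $A$ only through (20).

Now let $p\le2$, and suppose that $L(K)$ is not relatively compact. First, we construct a family of problems indexed by trees. Since $L$ is not constant on $K$, there is $a\in E^*$, nonconstant on $K$, with $|\langle a,\cdot\rangle|\le\|L\cdot\|$. Let $z^+$ maximize $a$ on $K$. Put $D=(K+z^+)/2$ and $S=\Pi_D|_K$. No point of $D$ minimizes $a$ on $K$.

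As $L(D)$ is not totally bounded, there are $\kappa>0$ and $z_1,z_2,\ldots\in D$ with $\|L(z_j-z_l)\|\ge\kappa$ for $j\ne l$. Choose $\theta\in(0,1)$ with
$$(1-\theta)\kappa-\theta\operatorname{diam}L(D)\ge\kappa/2,$$
and let $g_j(z)=(1-\theta)z_j+\theta z$ and $\rho_k=\theta^k\kappa/4$. For a finite sequence $s=(s_1,\dots,s_k)$ of length $|s|=k$, put
$$D_s=g_{s_1}\circ\dots\circ g_{s_k}(D),\quad d_s(z)=\operatorname{dist}(Lz,L(D_s)),\quad V_s=\{z\in E:d_s(z)<\rho_k\}.$$
Then $D_{(s,j)}\subset D_s$ and $V_{(s,j)}\subset V_s$. For $j\ne l$, the sets $L(D_{(s,j)})$ and $L(D_{(s,l)})$ are at distance at least $\theta^k\kappa/2$. Hence two of the open sets $V_s$ meet only if one index extends the other.

For a tree $\tau$ define, with $\inf\emptyset=+\infty$ and $\gamma=(\operatorname{diam}L(K))^{p-2}$,
$$G_\tau(z)=\sum_{k\ge1}2^{-k}\min\Big\{\rho_k,\inf_{s\in\tau,\,|s|=k}d_s(z)\Big\},\qquad A_\tau z=\gamma G_\tau(z)a.$$
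We have $|G_\tau(y)-G_\tau(z)|\le\|L(y-z)\|$. So $A_\tau$ is Lipschitz, and for $y,z\in K$,
$$\langle A_\tau y-A_\tau z,y-z\rangle\ge-\gamma\|L(y-z)\|^2\ge-\|L(y-z)\|^p.$$

A solution of (1) at which $G_\tau>0$ minimizes $a$ on $K$. The common solution set is therefore $F_\tau=\{z\in D:G_\tau(z)=0\}$. A point of $F_\tau$ lies, for each $k$, in some $V_s$ with $s\in\tau$ and $|s|=k$, and these $s$ form an infinite branch. Conversely, the sets $D_s$ along an infinite branch have a common point, which belongs to $F_\tau$. Thus $F_\tau\ne\emptyset$ exactly when $\tau$ has an infinite branch.

Every request (20) can be answered for every $A_\tau$. Indeed, let $u(\lambda)$ minimize $\|u-z\|^2+2r\langle z^*+\lambda a,u\rangle$ on $K$. If $\lambda_n\to\lambda$, then $\{u(\lambda_n)\}$ is a minimizing sequence for the parameter $\lambda$, because $K$ is bounded. So $u(\cdot)$ is continuous by Lemma 3(b). As $G_\tau$ is bounded and nonnegative, some $\lambda\ge0$ satisfies $\lambda=\gamma G_\tau(u(\lambda))$. Then $u(\lambda)$ solves (20).

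Next, take a deterministic method. We grow a tree made of two paths, starting from the nodes $(1)$ and $(2)$, and answer each request using the current tree. After the output $x_n$, we extend the second path by one node if $x_n\in V_{(1)}$, and the first path otherwise. We choose the new node $s$ so that $V_s$ contains none of the points $u$ occurring so far. This is possible because the infinitely many candidates have disjoint sets $V_s$.

Adding $s$ changes $G_\tau$ only on $V_s$, so all answers are correct for the final tree $\tau$. At least one path is infinite, so $(A_\tau,S)$ is an instance. Suppose that $x_n\to x^*\in F_\tau$. Then $x^*\in V_{(j)}$ for some $j\in\{1,2\}$ whose path is infinite. But then $x_n\in V_{(j)}$ for all large $n$, so that path is extended only finitely often. This is a contradiction.

Finally, let $\Phi$ be a measurable randomized rule. The map $\tau\mapsto A_\tau$ is measurable, and hence so is $\Psi(\tau,\omega)=\Phi(A_\tau,\omega)$. The function $G_\tau(\Psi(\tau,\omega))$ is obtained by countably many operations from the functions $d_s\circ\Psi$ and the conditions $s\in\tau$. So $\{(\tau,\omega):\Psi(\tau,\omega)\in F_\tau\}$ is measurable.

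By Tonelli's theorem, the trees for which $\Psi(\tau,\cdot)\in F_\tau$ with positive probability form a Borel set. Each of them has an infinite branch. By Lemma 5, some tree with an infinite branch is not among them. $\square$

Even on the real line, the tolerance in Theorem 9 cannot be removed.

**Proposition 16.** *Let $E=\mathbb R$, $K=[-1,1]$ and $p=2$, and let $L$ and $S$ be identities. No deterministic method converges on every instance to a point of $F$ nearest to $0$.*

*Proof.* We build $A$ while the method runs. We keep a finite set $Z$ of points at which $A>0$, starting with $A=0$ and $Z=\emptyset$. To *fill* an open interval $I\subset(-1,1)$ means to add $2^{-m}\operatorname{dist}(\cdot,Z\cup(\mathbb R\setminus I))$ to $A$, where $m=1,2,\dots$ counts the fillings. This makes $A$ positive on $I$ and changes nothing on $Z$ or outside $I$. The final $A$ is nonnegative and $1$-Lipschitz, and it vanishes at $\pm1$. So it defines an instance, and $F$ is the set of points of $K$ that are never filled.

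Absorbing $z^*$ into $z$, we may describe the $n$th request by a point $z$, which is either the named point or the center in (20). If $|z|<1$, first fill the *small* interval with center $z$ and radius $10^{-n}(1-|z|)$. Then answer using the current $A$, as Lemma 7(a) permits. An answer $u\in(-1,1)$ has $Au>0$, since $Au=0$ would force $u=z$. We add such a $u$ to $Z$. All answers therefore stay correct.

Put $t_j=1-2^{-j}$ and $\sigma_j=(-1)^j$, and proceed in phases $j=1,2,\dots$. Phase $j$ begins by filling the open interval with endpoints $-\sigma_jt_{j+1}$ and $\sigma_jt_j$. It ends at the first subsequent output with $\sigma_jx_n>0$. If every phase ends, then $F=\{-1,1\}$ and $x_n$ changes sign infinitely often, so the method fails.

Suppose phase $j$ never ends. The interval $\sigma_j[t_j,t_{j+1})$ has length $2^{-j-1}$ and is met only by small intervals. If the $n$th one meets it, then $1-|z|\le2^{1-j}$, so that small interval has length at most $8\cdot10^{-n}2^{-j-1}$. Since $\sum_n8\cdot10^{-n}<1$, the interval $\sigma_j[t_j,t_{j+1})$ contains a point of $F$. Hence every nearest point $w$ satisfies $\sigma_jw\ge t_j>0$, whereas $\sigma_jx_n\le0$ for all large $n$. $\square$

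*Remark 17.* Theorem 13 contains [11, Theorem 14]. It dispenses with (iii), (v), (vi) and the boundedness of $K$, and it weakens the conditions on $E$ and $\{\lambda_n\}$. Corollary 10 keeps (iii) and removes (iv)–(vi), so it applies to nonmonotone problems with disconnected solution sets, such as Example 1. Theorem 15 shows that for $1<p\le2$ condition (iii) cannot then be dropped in any infinite-dimensional $E$ of our class: take $L$ to be the identity and $K$ the unit ball.
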